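\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\Kr}{\mathsf{Kr}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\gap}[1]{\langle #1\rangle}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\pt}{{\bullet}}

\title{Completeness and Decidability for All Finitely Axiomatizable Extensions of\\ Linear-time Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahlqvist's theorem says that certain modal formulas define first-order frame conditions, and that they axiomatize Kripke complete logics. Li and Belardinelli studied the first half of this theorem for Linear-time Temporal Logic (LTL) with the future operators Next and Until. We show that the second half fails: one of their Sahlqvist formulas axiomatizes a Kripke incomplete normal extension of LTL. Our main result is a replacement that needs no restriction on the form of the axioms. Every finitely axiomatizable extension of LTL, normal or not, is complete for a class of finitely described structures, which we call gapped lassos. It follows that all these logics are decidable. Deciding whether a given axiom derives a given formula is PSPACE-complete with the necessitation rule and coNEXPTIME-complete without it. We also give a decidable, necessary and sufficient condition for an axiom to be Kripke complete, and we compute from any formula a finite axiomatization of the logic of its Kripke frames.
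\end{abstract}

\section{Introduction}

Two questions arise whenever an axiom is added to a modal logic: which frames validate it, and which formulas follow from it? For a large class of axioms, Sahlqvist's theorem \cite{Sahlqvist75} answers both. The frames form a first-order definable class, and the derivable formulas are exactly those valid on that class. For arbitrary axioms the second question has no algorithmic answer. Some finitely axiomatizable modal logics are undecidable, and it is undecidable whether an axiom yields a Kripke complete logic \cite[Chs.~16--17]{CZ97}.

Li and Belardinelli \cite{LB22} introduced Sahlqvist formulas for Linear-time Temporal Logic (LTL) and addressed the first question. In their conclusions they suggest, without fixing a calculus, that the usual completeness argument also carries over to the Sahlqvist formulas of their auxiliary language. That argument relies on canonical frames, however, and LTL is not compact. Here we answer the second question for every LTL axiom.

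\paragraph{Contribution.}
We work with future-time LTL. Let $\LTL+\phi$ be the closure of the LTL validities and $\phi$ under modus ponens and substitution. Let $\LTL\oplus\phi$ be the closure under necessitation as well. We prove the following.
\begin{enumerate}
\item Every logic $\LTL+\phi$ or $\LTL\oplus\phi$ is complete for its \emph{gapped lassos} (Theorem~\ref{completeness}). These are lassos containing stretches too long for a formula to measure, on which valuations must begin periodically.
\item All these logics are decidable. When both formulas are part of the input, deciding $\psi\in\LTL+\phi$ is coNEXPTIME-complete, and deciding $\psi\in\LTL\oplus\phi$ is PSPACE-complete (Theorems~\ref{conexp} and~\ref{pspace}).
\item It is decidable whether $\LTL+\phi$, or $\LTL\oplus\phi$, is Kripke complete. The logic of the Kripke frames of $\phi$ always has a finite axiomatization, computable from $\phi$ (Theorem~\ref{kripke} and Corollary~\ref{kripkecor}).
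\item For some Sahlqvist formula $\phi$ in the sense of \cite{LB22}, the logic $\LTL\oplus\phi$ is Kripke incomplete (Theorem~\ref{example}). So Kripke frames cannot replace gapped lassos in the first result.
\end{enumerate}

\paragraph{Related Work.}
LTL itself has a complete calculus \cite{LP00} and is PSPACE-complete \cite{SC85}. The closest results on whole families of extensions concern linear time without Next. All normal extensions of S4.3 have the finite model property \cite{Bull66}, and all finitely axiomatizable normal extensions of K4.3 are decidable \cite{ZA95}. Wolter \cite{Wolter96} proved decidability for finitely axiomatizable linear tense logics, and Litak and Wolter \cite{LW05} determined their complexity. From the work on K4.3 and on tense logics we take the strategy of replacing finite frames by finitely described general frames. For Next alone, the extensions were described by Segerberg \cite{Segerberg86}. Kikot, Shapirovsky and Zolin \cite{KSZ20} obtain completeness and decidability when a transitive closure modality is added to a finitely axiomatizable logic admitting definable filtration. Their method yields the finite model property, which can fail here. We know of no earlier decidability theorem covering arbitrary axioms in Next and Until.

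Our proof borrows from two other areas. The shapes of gapped lassos are one-letter versions of the $\omega$-terms of finite semigroup theory, and their evaluation resembles Henckell's computation of aperiodic pointlike sets \cite{Henckell88}. Our Main Lemma is a one-sided variant of Boyle's extension lemma in symbolic dynamics \cite{Boyle83}, and it uses Krieger's markers \cite{Krieger82}. We prove the version we need.

\paragraph{Structure of the Paper.}
Sec.~\ref{prelim} fixes notation. Sec.~\ref{gapped} introduces gapped lassos, and Sec.~\ref{main} proves the completeness theorem. We derive the decision procedures in Sec.~\ref{decidability}, and treat Kripke completeness and the Sahlqvist counterexample in Sec.~\ref{seckripke}.

\section{Preliminaries: Extensions of LTL}\label{prelim}

We define the logics under study in Sec.~\ref{logics} and their Kripke frames in Sec.~\ref{frames}. In Sec.~\ref{types} we collect standard facts about tableaux and graphs.

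\subsection{LTL: Axiomatic Extensions}\label{logics}

Formulas are built from atoms $\mathsf p,\mathsf q,\ldots$ and the constants $\top,\bot$ using $\neg$, $\wedge$, $X$ and $U$. As usual, $F\phi=\top U\phi$ and $G\phi=\neg F\neg\phi$. Formulas are evaluated on infinite words $w=w(0)w(1)\cdots$ whose letters are sets of atoms. We write $w[t..]$ for a suffix, and $w[s,t]$ or $w[s,t)$ for a factor. Thus $w\vDash X\alpha$ iff $w[1..]\vDash\alpha$, and $w\vDash\alpha U\beta$ iff for some $t\geq0$ we have $w[t..]\vDash\beta$ and $w[s..]\vDash\alpha$ for all $s<t$. The set of formulas true in all words is $\LTL$.

\begin{definition}[Extension]
An \emph{extension} is a set of formulas that contains $\LTL$ and is closed under modus ponens and uniform substitution. It is \emph{normal} if it contains $G\chi$ whenever it contains $\chi$. The least extension containing $\phi$ is $\LTL+\phi$, and the least normal one is $\LTL\oplus\phi$.
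\end{definition}

Finitely many axioms can be replaced by their conjunction, so these are the finitely axiomatizable extensions.

\begin{lemma}\label{deduction}
We have $\psi\in\LTL+\phi$ iff $(\phi_1\wedge\dots\wedge\phi_n\to\psi)\in\LTL$ for some substitution instances $\phi_i$ of $\phi$. Moreover, $\LTL\oplus\phi=\LTL+G\phi$.
\end{lemma}
\begin{proof}
The formulas $\psi$ with the stated property belong to $\LTL+\phi$, and they form an extension containing $\phi$. If $\bigwedge_iG\phi_i\to\psi$ is valid, so is $\bigwedge_iG\phi_i\to G\psi$. Hence $\LTL+G\phi$ is normal, and the second claim follows.
\end{proof}

\subsection{LTL: Kripke Frames}\label{frames}

A \emph{Kripke frame} is a set $W$ with a function $\mathbf S:W\to W$. Examples are the paths of a transition system with the successor map, as in \cite{LB22}. A valuation assigns a subset of $W$ to each atom, and a formula is evaluated at $x$ on the word read along $x,\mathbf Sx,\mathbf S^2x,\ldots$. Validity means truth under all valuations. Each point generates either a copy of $\mathbb N$ or a \emph{lasso} $(m,n)$, that is, $m\geq0$ points followed by a cycle of $n\geq1$ points.

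Pulling valuations back along $\mathbf S$ shows that a formula valid at $x$ is valid at $\mathbf Sx$. So validity at $x$ is the same as validity on the frame generated by $x$, and we need not distinguish frames from pointed frames.

\begin{definition}[Kripke Completeness]
Let $\Kr(\phi)$ be the set of formulas valid on all Kripke frames that validate $\phi$. The logic $\LTL+\phi$, or $\LTL\oplus\phi$, is \emph{Kripke complete} if it equals $\Kr(\phi)$.
\end{definition}

\subsection{Type Graphs}\label{types}

Fix a formula $\chi$, and consider words over its atoms. The \emph{type} $\tp(w)$ is the set of subformulas of $\chi$ true in $w$. The \emph{type graph} $\Gamma_\chi$ has the types as vertices, with an edge $\tp(aw)\to\tp(w)$ for each letter $a$ and word $w$. A vertex is \emph{bad} if it omits $\chi$. It \emph{settles} a subformula $\alpha U\beta$ if it contains $\beta$ or omits $\alpha U\beta$. Let $\mathcal U$ be the set of Until subformulas. An infinite walk is \emph{fair} if it settles each member of $\mathcal U$ infinitely often. The following facts are standard \cite{LP00,SC85,DG08}.
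\begin{itemize}
\item[(T1)] For each finite word $u$ there is a map $\delta_u$ on types with $\tp(uw)=\delta_u(\tp(w))$. For some $n$ depending only on $\chi$, we have $\delta_u^{n+1}=\delta_u^n$ for all $u$.
\item[(T2)] Sending $w$ to its \emph{type walk} $(\tp(w[t..]))_{t\geq0}$ is a bijection from words to fair walks. The inverse reads off the atoms in each vertex.
\item[(T3)] The graph $\Gamma_\chi$ has at most $2^{|\chi|}$ vertices. Its vertices and edges can be recognized in polynomial space.
\end{itemize}

The length of a walk is its number of edges. Let $\dist(q)$ be the least length of a walk from a bad vertex to $q$. In $\Gamma_{G\phi}$ every vertex has a predecessor, and predecessors of bad vertices are bad. Hence:
\begin{itemize}
\item[(T4)] In $\Gamma_{G\phi}$, there is a walk of length exactly $m$ from a bad vertex to $q$ iff $\dist(q)\leq m$.
\end{itemize}

By a \emph{component} we mean a strongly connected component. For a component $C$, let $\Len(C)$ be the set of positive lengths of its closed walks. If this set is nonempty, its greatest common divisor $d_C$ is the \emph{period} of $C$. Such a component, or a closed walk of positive length, is \emph{fair} if its vertices together settle all of $\mathcal U$. A \emph{tour} of $C$ is a walk in $C$ that visits all its vertices. We use the following standard property of a component with at least one edge \cite[Ch.~3]{BR91}.
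\begin{itemize}
\item[(P)] There is a \emph{phase map} $\pi:C\to\mathbb Z/d_C$ that increases by one along each edge. There is also a \emph{threshold} $N$, polynomial in $|C|$, such that for all $a,b\in C$ there is a tour from $a$ to $b$ of every length $\ell\geq N$ with $\ell\equiv\pi(b)-\pi(a)\pmod{d_C}$.
\end{itemize}

\section{Gapped Lassos}\label{gapped}

This section defines the structures used in the completeness theorem. We show that each of them determines an extension of LTL, and that validity in it can be computed in the type graph.

\subsection{Shapes and Colourings}

\emph{Shapes} are built from the symbol $\pt$ by concatenation and by the operation $\tau\mapsto\gap\tau$. A subterm $\gap\tau$ is a \emph{gap}, and the \emph{depth} of a shape is the nesting depth of its gaps. For $k\geq1$, put
\[
|\pt|_k=1,\qquad|\sigma\tau|_k=|\sigma|_k+|\tau|_k,\qquad|\gap\tau|_k=k\,|\tau|_k .
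\]
We identify sequences indexed by $k$ that agree for all large $k$.

\begin{definition}[Colouring]
A \emph{colouring} of $\tau$ over a finite alphabet is a sequence $c=(c_k)$ of words, with $|c_k|=|\tau|_k$, obtained as follows.
\begin{itemize}
\item A colouring of $\pt$ is a constant sequence of letters.
\item A colouring of $\sigma\tau$ is $(c_kd_k)$, where $c$ colours $\sigma$ and $d$ colours $\tau$.
\item A colouring of $\gap\tau$ is $\big((c^0_k)^{k-j}\,c^1_k\cdots c^j_k\big)$, where $j\geq0$ is fixed and $c^0,\dots,c^j$ colour $\tau$.
\end{itemize}
\end{definition}

Thus a gap is coloured periodically from its left end, with finitely many exceptional factors at its right end. We can always increase $j$ by inserting copies of $c^0$ before $c^1$.

\begin{definition}[Gapped Lasso]
A \emph{gapped lasso} is a pair $L=(\sigma,\rho)$, where $\rho$ is a shape and $\sigma$ is a shape or empty. A colouring of $L$ is a sequence $w_k=c_kd_k^\omega$, where $c$ colours $\sigma$ and $d$ colours $\rho$. A formula $\chi$ is \emph{valid} in $L$ if, for every colouring by sets of atoms of $\chi$, we have $w_k\vDash\chi$ for all large $k$. Otherwise $L$ \emph{refutes} $\chi$.
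\end{definition}

For instance, $(\pt^m,\pt^n)$ is the ordinary lasso $(m,n)$. The colourings of $(\pt,\gap\pt)$ are the sequences $a(b^{k-|z|}z)^\omega$, for letters $a,b$ and a finite word $z$.

\begin{lemma}\label{basic}
Let $c$ be a colouring of $\tau$.
\begin{enumerate}
\item[(a)] The image of $c$ under a letter-to-letter map is a colouring of $\tau$.
\item[(b)] The first letter of $c_k$ and the set of letters in $c_k$ are eventually constant.
\item[(c)] If $|z|\leq|\tau|_k$ for large $k$, then replacing the last $|z|$ letters of each $c_k$ by the word $z$ gives a colouring of $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the shape. Only the inductive steps of (c) need comment. For a concatenation, either $z$ eventually fits in the second factor, or that factor has constant length and we split $z$ between the two factors. For a gap, take $j\geq|z|$ and treat $c^1\cdots c^j$ as a concatenation.
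\end{proof}

\subsection{Soundness}

\begin{lemma}[Type Lemma]\label{typelemma}
Let $(w_k)$ be a colouring of $L$ by sets of atoms of $\chi$. Then the type walks of the words $w_k$ in $\Gamma_\chi$ form a colouring of $L$. In particular, the truth value of $\chi$ in $w_k$ is eventually constant.
\end{lemma}
\begin{proof}
For a finite word $u$ and a type $q$, let $r(u,q)$ list the types of the first $|u|$ suffixes of $uw$, where $\tp(w)=q$. This is well defined by (T1). We claim that if $c$ colours $\tau$, so does $(r(c_k,q))_k$. By Lemma~\ref{basic}(b), the claim implies that the first letter $\delta_{c_k}(q)$ is eventually constant.

The claim is clear for $\pt$. For a concatenation it follows from the induction hypothesis and
\[
r(c_kd_k,q)=r(c_k,\delta_{d_k}(q))\;r(d_k,q).
\]
For a gap, we may assume that $j\geq n$ and $c^1=\dots=c^n=c^0$, with $n$ as in (T1). The type $q'$ at the beginning of $c^1_k$ is eventually constant, and it is fixed by $\delta_{c^0_k}$. So the first $k-j$ factors all receive the types $r(c^0_k,q')$. This sequence, and those for the remaining $j$ factors, are colourings by the induction hypothesis. The claim follows.

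Now let $w_k=c_kd_k^\omega$. Choose $q$ with $\tp(d_k^\omega)=q$ for infinitely many $k$. For those $k$, we have $\delta_{d_k}(q)=q$, and $r(d_k,q)$ settles all of $\mathcal U$. By the claim and Lemma~\ref{basic}(b), both statements hold for all large $k$. For such $k$, the sequence $r(c_k,q)\,r(d_k,q)^\omega$ is a fair walk. By (T2), it is the type walk of $w_k$.
\end{proof}

\begin{corollary}[Soundness]\label{soundness}
The formulas valid in a gapped lasso form an extension.
\end{corollary}
\begin{proof}
Only closure under substitution needs proof. Let $\chi$ be valid, let $s$ be a substitution, and let $(w_k)$ be a colouring. Apply Lemma~\ref{typelemma} to the conjunction of the formulas $s(\mathsf p)$, for $\mathsf p$ in $\chi$. Then replace each type $q$ by $\{\mathsf p\mid s(\mathsf p)\in q\}$. The result is a colouring $(w'_k)$, and $w_k\vDash s(\chi)$ iff $w'_k\vDash\chi$.
\end{proof}

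\subsection{Evaluation in the Type Graph}

The \emph{value} $\val\tau$ of a shape in $\Gamma_\chi$ is a set of triples $(q,Z,q')$, where $q,q'$ are vertices and $Z\subseteq\mathcal U$. A triple belongs to $\val\tau$ if some colouring $c$ of $\tau$ by vertices has the following property for all large $k$: the word $c_kq'$ is a walk starting at $q$, and $Z$ is the set of formulas settled in $c_k$. We then write $q\xrightarrow{\tau}q'$. In that case there is a walk of length $|\tau|_k$ from $q$ to $q'$ for all large $k$.

Sets of triples form a monoid under
\[
R\cdot R'=\{(q,Z\cup Z',q'')\mid(q,Z,q')\in R\text{ and }(q',Z',q'')\in R'\text{ for some }q'\}.
\]
The empty shape has the identity as its value. Put $R^*=\bigcup_{i\geq0}R^i$, and let $\mathrm{diag}\,R$ consist of the triples of $R$ of the form $(q,Z,q)$.

\begin{lemma}[Evaluation]\label{evaluation}
We have $\val{\sigma\tau}=\val\sigma\cdot\val\tau$ and $\val{\gap\tau}=(\mathrm{diag}\,\val\tau)\cdot\val\tau^*$. The gapped lasso $(\sigma,\rho)$ refutes $\chi$ iff there are a bad vertex $q_0$ and a vertex $q$ with $q_0\xrightarrow{\sigma}q$ and $(q,\mathcal U,q)\in\val\rho$.
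\end{lemma}
\begin{proof}
The first equation follows from Lemma~\ref{basic}(b). For the second, let $c^0,\dots,c^j$ witness $(q,Z,q')\in\val{\gap\tau}$. Let $c^i$ have first vertex $a_i$ and settle $Z_i$, and put $a_{j+1}=q'$. Then $a_0=q$, and $\val\tau$ contains $(q,Z_0,q)$ and all the triples $(a_i,Z_i,a_{i+1})$. Conversely, a witness $c^0$ for a diagonal triple at $q$, together with witnesses $c^1,\dots,c^j$ for a chain of triples from $q$ to $q'$, gives a witness for $\gap\tau$. The last statement follows from Lemma~\ref{typelemma} in one direction, and from (T2) and Lemma~\ref{basic}(a) in the other.
\end{proof}

\section{Completeness Theorem}\label{main}

Fix formulas $\psi$ and $\phi$, and put $\Gamma=\Gamma_\psi$ and $\Delta=\Gamma_\phi$. To derive $\psi$ from $\phi$, we have to turn words that falsify $\psi$ into words that falsify $\phi$, by means of substitutions. This amounts to turning walks in $\Gamma$ into walks in $\Delta$ while looking only at the future. We first isolate a condition that a shape can test. The Main Lemma shows that this condition suffices within one component, and the theorem follows by joining the components.

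\subsection{Test Shapes}

\begin{definition}[Matching]
Let $uv^\omega$ be a walk in a component $C$ of $\Gamma$. A vertex $q$ of $\Delta$, with component $D$, \emph{matches} $(u,v)$ if
\begin{enumerate}
\item $\Len(C)\subseteq\Len(D)$, and
\item $D$ contains a walk $u'v'^{\,\omega}$ starting at $q$, with $|u'|=|u|$ and $|v'|=|v|$.
\end{enumerate}
\end{definition}

Here $|u|$ is the number of letters of the word $u$. We attach a \emph{pair} $(u,v)$ to every infinite walk $\xi$ in $C$. If $\xi$ is eventually periodic, we take the shortest $u$ and $v$ with $\xi=uv^\omega$. Otherwise we take any $u,v$ such that $uv^\omega$ is a walk in $C$ starting at $\xi(0)$.

\begin{lemma}[Test Shapes]\label{test}
Let $uv^\omega$ be a walk in a component $C$ of $\Gamma$, starting at $g$. There is a shape $\gamma$ of depth one, with at most $|\Delta|+1$ gaps, such that:
\begin{enumerate}
\item[(a)] $g\xrightarrow{\gamma}g$ in $\Gamma$, by a colouring that uses all vertices of $C$;
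\item[(b)] if $q\xrightarrow{\gamma}q$ in $\Delta$, then $q$ matches $(u,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each component $D$ of $\Delta$ with $\Len(C)\not\subseteq\Len(D)$, choose a number in $\Len(C)\setminus\Len(D)$. Let $p_1,\dots,p_s$ be the chosen numbers. Starting at $g$, follow $u$ and repeat $v$. Then, for each $i$ in turn, move to a closed walk of length $p_i$ in $C$ and repeat it. Finally, return to $g$ by a tour. For suitable $a_i\geq0$, this proves (a) for
\[
\gamma=\pt^{|u|}\gap{\pt^{|v|}}\,\pt^{a_1}\gap{\pt^{p_1}}\cdots\pt^{a_s}\gap{\pt^{p_s}}\,\pt^{a_{s+1}}.
\]
A colouring that witnesses $q\xrightarrow{\gamma}q$ stays in the component $D$ of $q$. Its gaps show that every $p_i$ lies in $\Len(D)$, so $\Len(C)\subseteq\Len(D)$. Its beginning provides $u'$ and $v'$.
\end{proof}

\subsection{Main Lemma}

A \emph{window map} of width $r$ from $C$ to $D$ sends each walk $x$ in $C$ to a walk $f(x)$ in $D$, in such a way that $f(x)(t)$ is a fixed function of $x[t,t+r)$. For finite $x$, the walk $f(x)$ is defined at those $t$ for which this window fits in $x$.

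\begin{lemma}[Main Lemma]\label{mainlemma}
Let $\xi$ be an infinite walk in a component $C$ of $\Gamma$. Suppose that $q$ matches the pair of $\xi$, and let $D$ be the component of $q$. Then there are a number $N$ and a window map $f$ from $C$ to $D$ such that:
\begin{enumerate}
\item[(a)] $f(\xi)(0)=q$;
\item[(b)] if an infinite walk $x$ in $C$ has no eventual period $\leq N$, then $f(x)$ visits every vertex of $D$ infinitely often.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(u,v)$ be the pair of $\xi$, let $u',v'$ witness the matching, and put $p=|v|$. The period $d$ of $D$ divides every member of $\Len(C)$. So both $C$ and $D$ have phase maps $\pi$ into $\mathbb Z/d$, and we may assume $\pi(v(0))=\pi(v'(0))$. Let $N\geq p$ be a threshold for $D$, as in (P). Every walk in $C$ extends to a walk indexed by $\mathbb Z$, so it suffices to define $f$ on such walks $x$. Steps 1 and 2 adapt the constructions of \cite{Krieger82,Boyle83}.

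\medskip\noindent\textit{Step 1: markers.}
Call a position $t$ \emph{quiet} if its window $x[t,t+2N]$ has a period $\leq N$, and \emph{loud} otherwise. Two distinct loud positions with equal windows are more than $N$ apart. List all words of length $2N+1$ over $C$ that have no period $\leq N$. For each of them in turn, mark all positions that have this word as their window and are at distance more than $N$ from all earlier marks.

Distinct marks are more than $N$ apart, and every loud position is within distance $N$ of a mark. As there are finitely many stages, whether $t$ is marked is a fixed function of a bounded neighbourhood of $t$.

\medskip\noindent\textit{Step 2: a walk in $D$.}
For every periodic two-sided walk $\eta$ in $C$ of least period $p'\leq N$, choose a two-sided walk $\widehat\eta$ in $D$ with period $p'$ and with $\pi(\widehat\eta(t))=\pi(\eta(t))$ for all $t$. This is possible because $p'\in\Len(D)$, and a closed walk can be rotated to start in any phase. We choose once in each shift orbit and extend the choice by shifting. To the repetition of $v$ we assign the repetition of $v'$. (This last requirement is imposed only when $\xi$ is eventually periodic, in which case $p$ is the least period of $v^\omega$.)

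Two sequences with periods $\leq N$ that agree on $2N$ consecutive positions are equal \cite{FW65}. So for each quiet $t$ there is a unique walk $\eta_t$ of period $\leq N$ that agrees with $x$ on $[t,t+2N]$. Moreover, $\eta_t=\eta_{t+1}$ if both $t$ and $t+1$ are quiet.

Call $t$ \emph{deep} if it is at distance more than $N$ from all marks. Deep positions are quiet. An \emph{anchor} is a deep or marked position. Any $2N+1$ consecutive positions include an anchor. Two consecutive anchors are either adjacent and both deep, or more than $N$ apart. Define $y_x$ as follows.
\begin{itemize}
\item At a deep position $t$, put $y_x(t)=\widehat{\eta_t}(t)$.
\item At a marked position $t$, use a fixed vertex of $D$ of phase $\pi(x(t))$.
\item Between consecutive anchors more than $N$ apart, insert a tour of $D$ that depends only on its endpoints and its length.
\end{itemize}
The tours exist by (P), since $y_x$ and $x$ have the same phase at every anchor. Thus $y_x$ is a walk. For some $R$ independent of $x$, the vertex $y_x(t)$ is a fixed function of $x[t-R,t+R]$. If $x[0..]$ has no eventual period $\leq N$, then infinitely many positive positions are loud. Hence there are infinitely many positive marks, and each starts a tour in $y_x$.

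\medskip\noindent\textit{Step 3: the first vertex.}
Suppose first that $\xi$ is not eventually periodic. Then $y_\xi(s)=q$ for some $s\geq R$, and $f(x)(t)=y_x(t+s)$ is as required.

Now suppose $\xi=uv^\omega$. Choose multiples $\ell$ and $s$ of $p$ with $\ell\geq N+|u|$ and $s\geq R+\ell$, and choose $K$ with $Kp>s+R+p$. Put $f_0(x)(t)=y_x(t+s)$. If $v^K$ occurs in $x$ at position $t$, then $f_0(x)[t-\ell,t]$ depends only on this occurrence. In the two-sided repetition of $v$ every position is deep, so
\begin{equation}\label{oncycle}
f_0(x)[t-\ell,t]=v'^{\,\ell/p}\,v'(0).
\end{equation}
By (P), there is a tour from $v'(0)$ to $q$ of length $\ell-|u|$. Continuing along $u'$ to $v'(0)$ gives a closed tour of length $\ell$. Write it as $z\,v'(0)$, where $z$ has $\ell$ letters and ends with $u'$.

Call $t$ a \emph{break} if $v^K$ occurs at $t$ and $x(t-1)$ is not the last letter of $v$. Distinct breaks are more than $\ell$ apart. Indeed, if $v^K$ occurs at $t$ and at $t'$, with $t<t'\leq t+\ell$, then the first occurrence gives $x(t'-1)=x(t'-1+p)$, and this is the last letter of $v$.

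Obtain $f(x)$ from $f_0(x)$ by writing $z$ on $[t-\ell,t)$ for every break $t$. By (\ref{oncycle}), the result is a walk. Its value at a position $t'$ depends only on $f_0(x)(t')$ and on the breaks in $(t',t'+\ell]$. These can be read from a bounded window starting at $t'$, so $f$ is a window map.

If $u$ is nonempty, then $|u|$ is a break of $\xi$, by minimality of $u$. Hence $f(\xi)(0)=u'(0)=q$. If $u$ is empty, then $\xi$ has no positive break, and $f(\xi)(0)=v'(0)=q$ by (\ref{oncycle}). This proves (a). Finally, either $z$ occurs infinitely often in $f(x)[0..]$, or $f(x)$ eventually agrees with $f_0(x)$. In both cases (b) follows.
\end{proof}

\subsection{Completeness Theorem}

\begin{theorem}[Completeness Theorem]\label{completeness}
For all LTL formulas $\phi$ and $\psi$, we have $\psi\in\LTL+\phi$ iff $\psi$ is valid in every gapped lasso in which $\phi$ is valid. It suffices to consider gapped lassos of depth at most two with at most $(|\Gamma_\psi|+1)(|\Gamma_\phi|+2)$ gaps. The same holds for $\LTL\oplus\phi$, with $G\phi$ in place of $\phi$.
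\end{theorem}
\begin{proof}
By Lemma~\ref{deduction}, we need only consider $\LTL+\phi$. One direction is Corollary~\ref{soundness}. For the other, suppose $\psi\notin\LTL+\phi$. Enumerate the substitution instances $\phi_1,\phi_2,\ldots$ of $\phi$ in the atoms of $\psi$. For each $i$, choose a word
\[
w^i\vDash\phi_1\wedge\dots\wedge\phi_i\wedge\neg\psi,
\]
and let $x^i$ be its type walk in $\Gamma$. Every instance holds in all but finitely many $w^i$. This remains true when we pass to a subsequence, which we do freely.

\medskip\noindent\textit{Step 1: blocks.}
We may assume that all $x^i$ visit the same sequence of components. Let $n_i$ be the least eventual period of $x^i$, or $\infty$ if there is none. We may assume that either $n_i=n<\infty$ for all $i$ (the \emph{periodic case}), or $n_i\to\infty$.

Cut $x^i$ into \emph{blocks} wherever it changes component. In the periodic case, cut it also at the first position from which it has period $n$. Passing to a subsequence, we obtain
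\[
x^i=b^i_1\cdots b^i_h\,z^i
\]
with $h\leq|\Gamma|$ fixed, and with the following properties.
\begin{itemize}
\item The first vertex of each block is independent of $i$.
\item Each finite block is either \emph{constant}, that is, independent of $i$, or \emph{long}. The lengths of a long block tend to infinity, and they are all congruent modulo the period of its component.
\item Each long block, and also the final block $z^i$, converges letter by letter to an infinite walk in its component. We call this walk its \emph{limit}.
\item In the periodic case, $z^i=v^\omega$ for a fixed word $v$ with $|v|=n$.
\end{itemize}

Call a property of positions \emph{expressible} if a single formula in the atoms of $\psi$ defines it in all the words $w^i$. The property $x^i(t)=g$ is expressible, by a Boolean combination $\lambda_g$ of subformulas of $\psi$. Membership in a given block is therefore expressible too. It is determined by the component of $x^i(t)$ and, in the periodic case, by the formula $G\bigwedge_g(\lambda_g\to X^n\lambda_g)$. Using $X$, we can also express the contents of a window of fixed width starting at $t$, and that the next block starts at a given fixed distance from $t$.

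\medskip\noindent\textit{Step 2: the gapped lasso.}
We assign a shape to each block. A constant block with $a$ letters receives $\pt^a$. A long block receives $\gap\gamma\pt^a$, where $\gamma$ is the test shape for the pair of its limit, and $a$ is the number of letters of this block for one fixed $i$. Let $\sigma$ be the concatenation of these shapes. Let $\rho=\pt^n$ in the periodic case. Otherwise, let $\rho$ be the test shape for the pair of the limit of $z^i$. Then $L=(\sigma,\rho)$ satisfies the stated bounds.

By Lemmas~\ref{evaluation} and~\ref{test}(a), the shape of each finite block leads in $\Gamma$ from its first vertex to the first vertex of the next block. The walks $z^i$ are fair, so $(g,\mathcal U,g)\in\val\rho$ for their first vertex $g$. As $x^i(0)$ is bad, $L$ refutes $\psi$.

\medskip\noindent\textit{Step 3: $\phi$ is valid in $L$.}
Suppose not. By Lemma~\ref{evaluation}, there are vertices $q_1,\dots,q_{h+1}$ of $\Delta$ such that $q_1$ is bad, the shape of the $j$-th block leads from $q_j$ to $q_{j+1}$, and $(q_{h+1},\mathcal U,q_{h+1})\in\val\rho$. We construct fair walks $y^i$ in $\Delta$ that are at $q_j$ at the start of the $j$-th block, and for which every property $y^i(t)=q$ is expressible.

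\emph{Constant blocks.} Use a fixed walk from $q_j$ to $q_{j+1}$ of the right length. Positions are identified by their distance to the next block.

\emph{Long blocks.} Let $b^i_j$ have $\ell_i$ letters, component $C$, and shape $\gap\gamma\pt^a$. By Lemma~\ref{evaluation}, $q_j\xrightarrow{\gamma}q_j$. So $q_j$ matches the pair of the limit, and Lemma~\ref{mainlemma} gives a window map $f$ into the component $D$ of $q_j$. By convergence, $f(b^i_j)$ starts at $q_j$ for all large $i$.

For one large $k$, fix a walk from $q_j$ to $q_{j+1}$ of length $a'=k|\gamma|_k+a$. The period $d_D$ divides both $|\gamma|_k$ and $d_C$. Hence $a'\equiv a\equiv\ell_i\pmod{d_D}$. Fix $m$ larger than the width of $f$, and such that $m-a'$ exceeds the threshold of $D$. Passing to a subsequence, we may assume that the vertex $e=f(b^i_j)(\ell_i-m)$ is defined and independent of $i$.

This vertex is reached from $q_j$ in $\ell_i-m$ steps within $D$, and
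\[
(\ell_i-m)+(m-a')\equiv0\pmod{d_D}.
\]
By (P), there is a walk of length $m-a'$ from $e$ to $q_j$. So there is a walk of length $m$ from $e$ to $q_{j+1}$. Let $y^i$ follow $f(b^i_j)$ up to position $\ell_i-m$ of the block, and then follow this fixed walk. Each value is determined by a window of fixed width, or by a bounded distance to the next block.

\emph{The final block.} In the periodic case, repeat a fair closed walk of length $n$ at $q_{h+1}$. The $n$ rotations of $v$ are distinct, so each value is determined by a window of width $n$. In the other case, $q_{h+1}$ lies in a fair component and matches the pair of the limit of $z^i$. We use $f(z^i)$, with $f$ and $N$ from Lemma~\ref{mainlemma}. For large $i$ this walk starts at $q_{h+1}$, and it is fair because $n_i>N$.

Let $\theta_q$ express $y^i(t)=q$. Substitute $\bigvee_{q\ni\mathsf p}\theta_q$ for each atom $\mathsf p$ of $\phi$. The resulting instance holds in $w^i$ iff $\phi$ holds in the word read off $y^i$. Since $y^i$ is fair and starts at a bad vertex, (T2) shows that this instance is false in infinitely many $w^i$. This is a contradiction.
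\end{proof}

\section{Decidability}\label{decidability}

We now turn the completeness theorem into decision procedures with matching lower bounds. In both theorems the axiom is part of the input.

\subsection{Arbitrary Extensions}

\begin{theorem}\label{conexp}
Deciding whether $\psi\in\LTL+\phi$, given $\phi$ and $\psi$, is coNEXPTIME-complete. In particular, every finitely axiomatizable extension of LTL is decidable.
\end{theorem}
\begin{proof}
\textit{Upper bound.} Suppose $\psi\notin\LTL+\phi$. Theorem~\ref{completeness} gives a gapped lasso with exponentially many gaps that validates $\phi$ and refutes $\psi$. The pairs of values in $\Gamma_\psi$ and $\Gamma_\phi$ lie in a monoid of at most doubly exponential size. So each maximal factor $\pt^a$ can be replaced by one with the same values in which $a$ has exponentially many bits. We guess the gapped lasso, with these exponents in binary. We then evaluate it in both graphs by Lemma~\ref{evaluation}, using repeated squaring. This takes nondeterministic exponential time.

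\medskip\noindent\textit{Lower bound.} The following problem is NEXPTIME-complete \cite{vEB97}. We are given tiles with horizontal and vertical compatibility relations, a corner tile, and $n$ in unary, and we ask whether the $2^n\times2^n$ square can be tiled. Number its cells $0,\dots,M-1$ row by row, where $M=4^n$. Choose distinct odd primes $p(t,\epsilon)$ of polynomial magnitude, one for each tile $t$ and each $\epsilon\in\{0,1\}$. Put
\[
v_{j,t}=(j,t,0)(j,t,1)\cdots\big(j,t,p(t,j\bmod2)-1\big).
\]
Encode these letters, and two further letters $\#_0,\#_1$, in binary. Using a binary counter, a formula $\alpha$ of polynomial size says that the word has the form
\[
v_{0,t_0}^{k_0}\cdots v_{M-1,t_{M-1}}^{k_{M-1}}\,(\#_0\#_1)^\omega,\qquad k_j\geq1 .
\]
Take $4n$ new atoms. A formula $\beta$ of polynomial size says that they are constant in time, and that they name two cells whose tiles $t_j$ witness a violation of the tiling conditions. Put $\psi=\neg\alpha$ and $\phi=\neg(\alpha\wedge\beta)$.

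If there is no tiling, then $\psi$ follows from the instances of $\phi$ that replace the new atoms by constants. So $\psi\in\LTL+\phi$.

If $(t_j)$ is a tiling, put $p_j=p(t_j,j\bmod2)$ and
\[
L=\big(\gap{\pt^{p_0}}\cdots\gap{\pt^{p_{M-1}}},\ \pt^2\big).
\]
Clearly $L$ refutes $\psi$. Consider any colouring of $L$ that satisfies $\alpha$ for large $k$. The first letter of the $j$-th gap recurs $p_j$ positions later. It is neither $\#_0$ nor $\#_1$, since $p_j$ is odd. So it belongs to some $v_{j',t'}$ whose length divides, and hence equals, $p_j$. This gives $t'=t_j$. Since $p_j\neq p_{j+1}$, the index $j'$ increases strictly with $j$, and so $j'=j$. The word therefore encodes the given tiling and falsifies $\beta$. Thus $\phi$ is valid in $L$, and $\psi\notin\LTL+\phi$.
\end{proof}

\subsection{Normal Extensions}

With necessitation, an axiom can be applied at any position. Only the final block of a walk, and the distance to it, then matter.

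\begin{theorem}\label{pspace}
Deciding whether $\psi\in\LTL\oplus\phi$, given $\phi$ and $\psi$, is PSPACE-complete.
\end{theorem}
\begin{proof}
Hardness holds already for $\phi=\top$ \cite{SC85}. Let $\Gamma=\Gamma_\psi$ and $\Delta=\Gamma_{G\phi}$. Let $Q_m$ be the set of vertices $q$ in fair components of $\Delta$ with $\dist(q)\leq m$. We claim that $\psi\notin\LTL\oplus\phi$ iff some vertex $g$, lying in a fair component $C$ of $\Gamma$ and with $m=\dist(g)<\infty$, satisfies one of the following:
\begin{itemize}
\item[(A)] for some $n$, the vertex $g$ lies on a fair closed walk of length $n$, but no vertex of $Q_m$ does;
\item[(B)] for some walk $uv^\omega$ in $C$ starting at $g$, no vertex of $Q_m$ matches $(u,v)$.
\end{itemize}
In case (A) take $(\pt^m,\pt^n)$. In case (B) take $(\pt^m,\gamma)$, with $\gamma$ from Lemma~\ref{test}. By Lemma~\ref{evaluation}, this gapped lasso refutes $\psi$ and validates $G\phi$.

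Conversely, suppose $\psi\notin\LTL+G\phi$. Carry out Step 1 of the proof of Theorem~\ref{completeness} for the axiom $G\phi$, and let $g$ be the first vertex of $z^i$. If (A) and (B) both fail for $g$, then some $q\in Q_m$ has the properties needed for the final block in Step 3. This gives expressible fair walks from $q$ along $z^i$. At least $m$ positions precede $z^i$, and the last $m$ of them are identified by their distance to $z^i$. By (T4), we can place on them a fixed walk from a bad vertex to $q$. As in Step 3, we obtain one instance of $G\phi$ that fails at some position of $w^i$, and hence at position $0$, for infinitely many $i$. This contradiction proves the claim.

It remains to bound the numbers involved. Let $B\geq|\Gamma|+|\Delta|$ be a threshold for all components of both graphs. By (P) and (T3), it can be chosen singly exponential.

Suppose (A) holds with $n\geq B$. Then no component meeting $Q_m$ has a period dividing $n$, and so none has a period dividing $d_C$. Hence (A) also holds with $n=d_C\ell$, for a prime $\ell$ with $B<\ell\leq2B$.

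In (B), suppose $|u|\geq B$ or $|v|\geq B$. By (P), the second condition for matching then follows from the first. So we may replace $(u,v)$ by any pair from $g$ with $|u|=B$ and $|v|\leq B$.

Finally, it suffices to check $\Len(C)\subseteq\Len(D)$ on numbers up to $B$. These include the lengths of all simple cycles of $C$, so they force $d_D\mid d_C$, and (P) gives the rest.

All the numbers now have polynomially many bits. The existence of the relevant walks can be tested in polynomial space, by guessing them vertex by vertex with a binary counter and applying Savitch's theorem. The claim nests these tests to a fixed depth, so it can be checked in polynomial space.
\end{proof}

\begin{remark}
Finite axiomatizability cannot be dropped from the decidability result. Let $\mathrm{ph}_d$ say that, at every position, exactly one of the atoms $\mathsf p_i$ ($i\in\mathbb Z/d$) holds, and that $\mathsf p_i$ is always followed by $\mathsf p_{i+1}$. This formula is satisfiable on a cycle of length $n$ iff $d\mid n$. Hence distinct sets of cycles of prime length have distinct logics, and there are continuum many normal extensions.
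\end{remark}

\section{Kripke Completeness}\label{seckripke}

In this section we determine when gaps are needed. Finitely many gapped lassos, each with a single gap, decide the matter. We then exhibit a Sahlqvist axiom for which a gap is needed.

\subsection{Characterization}

Fix $\phi$. Let $\mathcal D$ be the set of fair components of $\Gamma_{G\phi}$ that are reachable from a bad vertex. For $D\in\mathcal D$, put
\[
m_D=\min_{q\in D}\dist(q),\qquad T_D=\big(\pt^{m_D},\gap{\pt^{d_D}}\big).
\]
Let $N$ be a threshold for all $D\in\mathcal D$, and define
\[
\kappa_D=\neg\Big(X^{m_D-1}(\mathsf r\wedge XG\neg\mathsf r)\ \wedge\ X^{m_D}\mathrm{ph}_{d_D}\ \wedge\ GF\big(\mathsf s\wedge\textstyle\bigwedge_{i=1}^NX^i\neg\mathsf s\big)\Big).
\]
The first conjunct is omitted if $m_D=0$.

\begin{lemma}\label{kappa}
For every $D\in\mathcal D$, we have $\kappa_D\in\Kr(\phi)$, and $T_D$ refutes $\kappa_D$.
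\end{lemma}
\begin{proof}
Suppose $\kappa_D$ fails at the root of a lasso $(m,n)$. The three conjuncts give $m\geq m_D$, $d_D\mid n$ and $n>N$, respectively. By (T4), (P) and Lemma~\ref{evaluation}, this lasso refutes $G\phi$. The frame $\mathbb N$ refutes $G\phi$ as well, since some fair walk starts at a bad vertex. Hence $\kappa_D\in\Kr(\phi)$.

In $T_D$, make $\mathsf r$ true only at position $m_D-1$, if $m_D>0$. Colour the gap cyclically by the atoms $\mathsf p_i$, and make $\mathsf s$ true only at its last position. This refutes $\kappa_D$.
\end{proof}

\begin{theorem}[Kripke Completeness Theorem]\label{kripke}
Let $\theta\in\Kr(\phi)$ and $\chi=\phi\wedge\theta$. Then $\LTL\oplus\chi=\Kr(\phi)$ iff $T_D$ refutes $G\chi$ for every $D\in\mathcal D$. In that case $\LTL\oplus\chi$ has the finite model property.
\end{theorem}
\begin{proof}
If $G\chi$ is valid in some $T_D$, then $\kappa_D$ belongs to $\Kr(\phi)$ but not to $\LTL\oplus\chi$, by Lemma~\ref{kappa} and Corollary~\ref{soundness}.

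Conversely, suppose that every $T_D$ refutes $G\chi$. Clearly $\LTL\oplus\chi\subseteq\Kr(\phi)$. Given $\psi\notin\LTL\oplus\chi$, we find an ordinary lasso that validates $\phi$ and refutes $\psi$.

By Theorem~\ref{completeness}, some $(\sigma,\rho)$ validates $G\chi$ and refutes $\psi$. So in $\Gamma_\psi$ there are a bad vertex $g_0$ and a vertex $g$ with $g_0\xrightarrow{\sigma}g$ and $(g,\mathcal U,g)\in\val\rho$. Put $m=|\sigma|_k$ for one sufficiently large $k$. Then $(\pt^m,\rho)$ refutes $\psi$. It also validates $G\chi$, because by Lemma~\ref{basic}(c) every word of length $m$ is a suffix of some colouring of $\sigma$. If $\rho$ has no gap, we are done.

Suppose that $\rho$ has a gap. The component $C$ of $g$ is fair, so for a large prime $\ell$ the lasso $(m,d_C\ell)$ refutes $\psi$. We show that it validates $G\phi$. Otherwise some $D\in\mathcal D$ has $m_D\leq m$ and $d_D\mid d_C\ell$. As $\ell$ is a large prime, $d_D\mid d_C$. Since $T_D$ refutes $G\chi$, there are words $u,v,z$ with $|u|=m_D$, $|v|=d_D$ and $|z|=jd_D$ for some $j$, such that
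\begin{equation}\label{refute}
u(v^{k-j}z)^\omega\nvDash G\chi\quad\text{for all large }k.
\end{equation}
Take a colouring that witnesses $g\xrightarrow{\rho}g$. Replace each vertex by the letter $v(i)$, where $i$ is its phase modulo $d_D$, counted from $g$. This gives a colouring $(v^{n_k})$ of $\rho$, and $n_k\to\infty$ because $\rho$ has a gap. By Lemma~\ref{basic}(c), $(v^{n_k-j}z)$ also colours $\rho$. Colour $\pt^m$ by a word ending with $u$. By (\ref{refute}), $(\pt^m,\rho)$ refutes $G\chi$, a contradiction.
\end{proof}

\begin{corollary}\label{kripkecor}
Let $\phi$ be an LTL formula.
\begin{enumerate}
\item[(a)] The logic $\LTL\oplus\phi$ is Kripke complete iff, for every $D\in\mathcal D$, some vertex $q$ of $\Gamma_{G\phi}$ with $\dist(q)\leq m_D$ lies in a fair component and on a closed walk of length $d_D$. This can be decided in polynomial space.
\item[(b)] It is decidable whether $\LTL+\phi$ is Kripke complete.
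\item[(c)] We have $\Kr(\phi)=\LTL\oplus\big(\phi\wedge\bigwedge_{D\in\mathcal D}\kappa_D\big)$, and this axiom is computable from $\phi$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Take $\theta=\top$. By Lemma~\ref{evaluation} and (T4), $T_D$ refutes $G\phi$ iff some $q$ with $\dist(q)\leq m_D$ lies on a closed walk of length $d_D$, and on a fair closed walk of length divisible by $d_D$. The latter exists iff the component of $q$ is fair. The condition can be checked in polynomial space, as in Theorem~\ref{pspace}.

(b) The logic $\Kr(\phi)$ is normal. So $\LTL+\phi$ is Kripke complete iff it contains $G\phi$ and $\LTL\oplus\phi$ is Kripke complete. Now apply (a) and Theorem~\ref{conexp}.

(c) Take $\theta=\bigwedge_D\kappa_D$ and apply Lemma~\ref{kappa}.
\end{proof}

\subsection{Example: An Incomplete Sahlqvist Axiom}

The Sahlqvist formulas of \cite{LB22} include all negations of conjunctions of boxed and negative formulas. A boxed formula is an atom preceded by a possibly empty string of operators $X$ and $G$. A negative formula is the negation of a positive one. Thus
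\[
\phi_0=\neg\big(\mathsf q\wedge X\mathsf p\wedge\neg(XF\mathsf q\vee XX\mathsf p)\big)
\]
is a Sahlqvist formula.

\begin{theorem}\label{example}
The logic $\LTL\oplus\phi_0$ is Kripke incomplete.
\end{theorem}
\begin{proof}
Let $\psi_0=(\mathsf q\wedge X\mathsf p)\to(XF\mathsf q\vee XG\mathsf p)$. Suppose that $\phi_0$ is valid at a point $x$ of a Kripke frame. Making $\mathsf q$ true only at $x$, and $\mathsf p$ true only at $\mathbf Sx$, shows that $x$ lies on a cycle or $\mathbf S^2x=\mathbf Sx$. In either case $\psi_0$ is valid at $x$. So $\psi_0\in\Kr(\phi_0)$.

Now consider a colouring $a(b^{k-|z|}z)^\omega$ of $(\pt,\gap\pt)$, with $k$ large. Positions $1$ and $2$ carry the same letter, so $\phi_0$ holds at position $0$. Every later suffix is periodic, so it satisfies $\mathsf q\to XF\mathsf q$, and hence $\phi_0$. Thus $G\phi_0$ is valid in $(\pt,\gap\pt)$. However, the colouring
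\[
\{\mathsf q\}\,\big(\{\mathsf p\}^{k-1}\,\emptyset\big)^\omega
\]
refutes $\psi_0$. By Corollary~\ref{soundness}, $\psi_0\notin\LTL\oplus\phi_0$.
\end{proof}

\begin{remark}
The example also works if valuations label the states of a transition system rather than its paths. Validity of $\phi_0$ then says that on every path $s_0s_1s_2\cdots$, either $s_0$ recurs or $s_1=s_2$. If $s_0$ does not recur on a path, that path must be constant from $s_1$ on. Otherwise, deleting the initial repetitions of $s_1$ would give a path that violates the condition. So $\psi_0$ is valid on the system as well.
\end{remark}

\section{Conclusions}

We have shown that every finitely axiomatizable extension of future-time LTL is complete for gapped lassos and is decidable. Sahlqvist form does not guarantee Kripke completeness in this setting. Nevertheless, Kripke completeness can be decided for every axiom, and when it fails, finitely many computable axioms restore it.

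The proof depends on two features of the language. Formulas look only at the future, which is why a gap is periodic from its left end. Also, every atom is open to substitution, which is why shapes need only one letter. Past operators would remove the first feature, and propositional constants the second. We have not treated either, and it would be interesting to know which of our results survive.

\end{document}
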